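\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathbf m}
\newcommand{\cc}{\mathbf c}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{Stability within a group of replicas and fluctuations in the pure states of generic mixed $p$-spin glass models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica solution of a spin glass is tested by a stability condition for replicas in the same group, due to de Almeida and Thouless and to Gardner. We prove that this condition governs the correlations inside the pure states, whatever the pattern of replica symmetry breaking between them. We treat Ising mixed $p$-spin models with disorder at every order $p\ge2$, exponentially decaying coefficients and a positive Edwards--Anderson parameter $q$. The multi-spin couplings may have nonzero means, provided that there is a Gaussian random field and the equilibrium magnetization is unique. Let $A$ be the mean square single-site variance, and let $\Lambda\ge0$ be the stability eigenvalue, both computed from the Parisi solution. If $\Lambda>0$ and the first variation of the Parisi functional is strictly positive above $q$, the spin glass susceptibility of a typical pure state converges to $A/\Lambda$, and its connected overlap is asymptotically Gaussian. If $\Lambda=0$, the susceptibility diverges in every set of nonvanishing Gibbs weight. Nothing is assumed about the lower levels of the hierarchy.
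\end{abstract}
\maketitle

\section{Introduction}

A spin glass has competing random interactions, and at low temperature its Gibbs measure splits into many pure states. For the Sherrington--Kirkpatrick (SK) model \cite{SK}, de Almeida and Thouless (AT) \cite{AT} found where the replica symmetric (RS) solution becomes unstable, and Parisi \cite{Parisi} replaced it by replica symmetry breaking (RSB). For the $p$-spin model, Gardner \cite{Gardner} found that the one-step solution becomes unstable among replicas of the same group. Talebi \cite{Talebi} derived both conditions, by the replica method, for the Hamiltonian containing every order $p$ with its own mean and variance.

The free energy is now understood rigorously \cite{Tal,Pan,AC,ChenF}, and the non-strict stability inequalities are known to hold for the Parisi solution \cite{JT,Chen}. The AT condition determines the RS phase of the SK model \cite{Lop}, but not that of general mixtures \cite{MS}. The Gardner transition of the pure model is established in \cite{Zhou}, and phases with any finite number of steps are constructed in \cite{AL}.

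Stability is also expected to be a property of the Gibbs measure itself. The spin glass susceptibility of a pure state should be inversely proportional to the stability eigenvalue, so that marginal states are critical \cite{BM,MLC,Folena}. Overlap fluctuations have been computed in RS phases, at high temperature \cite{Tal} and throughout the strict AT region of the SK model \cite{KN}. Pure spherical models at very low temperature are described in \cite{Subag}. For Ising models with RSB, the closest results are the TAP equations and the TAP free energy of a pure state \cite{AJtap,CP}. These use the fact that typical correlations in a state tend to zero. A finite susceptibility requires the correlations to be of order $N^{-1/2}$.

This article proves the prediction for the Hamiltonian of \cite{Talebi}, under assumptions (A1) and (A2) below. Theorem~\ref{main} gives the exact susceptibility and a central limit theorem on the stable side, provided that no new level is about to appear above the largest overlap. The hierarchy below the pure states is arbitrary, and may be continuous or marginal. Theorem~\ref{lower} gives the converse. The main difficulty is that a state might fluctuate strongly in the direction of another state. We show that the Ghirlanda--Guerra identities remain valid when the covariance matrix of a state is recorded along with the overlaps. This reduces such fluctuations to a linear equation along one branch of the hierarchy, and a positivity argument shows that its solution vanishes.

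\section{Model}

For $S\in\{-1,1\}^N$ the Hamiltonian is
\begin{equation}
H(S)=-\sum_{p=1}^N\ \sum_{i_1<\dots<i_p}J_{i_1\dots i_p}S_{i_1}\cdots S_{i_p}.
\end{equation}
The couplings are independent Gaussians with mean $\mu_pp!/N^{p-1}$ and variance $\sigma_p^2p!/(2N^{p-1})$, as in Eq.~(3) of \cite{Talebi}. Fix $\beta>0$ and put
\begin{equation}
\xi(r)=\frac{\beta^2}2\sum_{p\ge1}\sigma_p^2r^p,\qquad \psi(m)=\beta\sum_{p\ge1}\mu_pm^p .
\end{equation}
Our first assumption is the following.

\medskip\noindent\textbf{(A1)} We have $\sum_p2^p(\sigma_p^2+|\mu_p|)<\infty$, and $\sigma_p>0$ for all $p\ge2$. If $\mu_p\ne0$ for some $p\ge2$, then also $\sigma_1>0$.\medskip

Write $m(S)=N^{-1}\sum_iS_i$ and $R(S,S')=S\cdot S'/N$. The field $-\beta H$ has mean $N\psi_N(m(S))$ and covariance $N\xi_N(R(S,S'))$. Here the sums stop at $p=N$, and $r^p$ is replaced by the polynomial $k_p$ given by
\[
k_0=1,\qquad k_1=r,\qquad k_{p+1}=rk_p-p(N-p+1)N^{-2}k_{p-1}.
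\]
By induction $|k_p|\le2^p$ on the complex disc $|r|\le3/2$. Hence $\xi_N\to\xi$ and $\psi_N\to\psi$, with all derivatives, near $[-1,1]$.

Let $G\propto e^{-\beta H}$ be the Gibbs measure, let $S^1,S^2,\dots$ be independent samples from it, and put $R_{ab}=R(S^a,S^b)$. The joint law of disorder and replicas is $\PP$. An event is \emph{rare} if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$. For a set $B$ of configurations, let $C_B$ be the covariance matrix of $S$ under $G(\cdot\mid B)$. Its spin glass susceptibility is
\begin{equation}
\chi(B)=\frac1N\sum_{i,j}(C_B)_{ij}^2=\frac1N\|C_B\|_F^2 .
\end{equation}
The letter $L$ denotes constants independent of $N$, and $o_P$ refers to convergence in probability.

\section{Analysis}

\subsection{Free energy and stability condition}

For a distribution function $\alpha$ on $[0,1]$, let $\Phi$ solve
\[
\partial_s\Phi=-\tfrac12\xi''(s)\big(\Phi_{xx}+\alpha(s)\Phi_x^2\big),\qquad\Phi(1,x)=\log2\cosh x .
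\]
With $X_0\sim\mathcal N(h,\xi'(0))$, the Parisi functional is
\[
\mathcal P_h[\alpha]=\E\Phi(0,X_0)-\frac12\int_0^1s\,\xi''(s)\alpha(s)\,ds .
\]
When $\psi(m)=hm$, the limit of $N^{-1}\E\log Z$ is $P(h)=\min_\alpha\mathcal P_h[\alpha]$. The minimizer is unique, and $P$ is differentiable in $h$ and in each $\sigma_p$ \cite{Tal,Pan,AC}.

Let $I(m)=\sup_h(hm-P(h))$, and let $m_*$ maximize $\psi-I$ on $[-1,1]$. From now on $h=\psi'(m_*)$, the minimizer in this field is $\alpha(s)=\zeta([0,s])$, and $q=\max\operatorname{supp}\zeta$.

\medskip\noindent\textbf{(A2)} The maximizer $m_*$ is unique, and $q>0$.\medskip

By convexity, uniqueness holds for all but countably many values of $\mu_1$. It always holds when $\psi$ is linear. The condition $q>0$ is automatic if $\sigma_1>0$ or $h\ne0$.

Let $dX_s=\xi''\alpha\,\Phi_x(s,X_s)\,ds+\sqrt{\xi''}\,dB_s$, with $B_s$ a Brownian motion, and set
\[
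M_s=\Phi_x(s,X_s),\qquad Y_s=\Phi_{xx}(s,X_s)>0,\qquad D=Y_q=1-M_q^2=\sech^2X_q .
\]
We use the following known facts \cite{AC,JT,Chen}. The process $M$ is a martingale and $\frac d{ds}\E M_s^2=\xi''(s)\E Y_s^2$. The derivative of $\mathcal P_h$ in a direction $\dot\alpha$ is $\frac12\int\xi''(\E M_s^2-s)\dot\alpha\,ds$. Consequently the first variation
\begin{equation}
\Gamma(u)=\int_q^u\xi''(s)\big(s-\E M_s^2\big)\,ds
\end{equation}
is nonnegative and vanishes on $\operatorname{supp}\zeta$. Moreover $q<1$, and
\begin{equation}\label{opt}
\E M_s^2=s,\qquad\xi''(s)\,\E Y_s^2\le1\qquad(s\in\operatorname{supp}\zeta).
\end{equation}
If $\E_s$ denotes expectation given the path up to time $s\le q$, It\^o's formula gives
\begin{equation}\label{ito}
Y_s=\E_s\Big[D+\int_s^q\xi''(r)\alpha(r)Y_r^2\,dr\Big]=1-M_s^2-\int_{(s,q]}\E_s[M_r^2-M_s^2]\,\zeta(dr).
\end{equation}

The stability eigenvalue for replicas in the same group is $\Lambda$, where
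\begin{equation}
\kappa=\xi''(q),\qquad A=\E D^2,\qquad\Lambda=1-\kappa A\ge0 .
\end{equation}
For example, suppose that $\zeta=x\delta_{q_0}+(1-x)\delta_{q_1}$. With standard Gaussian measures $\mathrm Du$ and $\mathrm Dv$,
\[
A=\int\mathrm Du\,\frac{\int\mathrm Dv\cosh^{x-4}\Theta}{\int\mathrm Dv\cosh^x\Theta},\qquad
\Theta=\psi'(m_*)+\sqrt{\xi'(q_0)}\,u+\sqrt{\xi'(q_1)-\xi'(q_0)}\,v .
\]
Thus $\Lambda>0$ is Eq.~(23) of \cite{Talebi}. When $q_0=q_1$ it is the AT condition, Eq.~(22) there.

For $\delta>0$, the \emph{pure state} of $S^1$ is
\[
\omega=G(\cdot\mid\mathcal B),\qquad\mathcal B=\{S:R(S,S^1)>q-\delta\}.
\]
Write $\mm$ for its mean, and put $D_i=1-\mm_i^2$, $C=C_{\mathcal B}$ and $\chi=\chi(\mathcal B)$.

\begin{theorem}\label{main}
Assume (A1), (A2), $\Lambda>0$ and
\begin{equation}\label{nojump}
\Gamma(u)>0\quad\text{for all }u\in(q,1].
\end{equation}
For every sufficiently small fixed $\delta>0$, the following limits hold in probability.

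(a) For each fixed site $i$,
\[
\chi\to\frac A\Lambda,\qquad\sum_jC_{ij}^2-\frac{D_i^2}\Lambda\to0,\qquad\frac{\|C\|_{\op}}{\sqrt N}\to0 .
\]

(b) If $\tau^1,\dots,\tau^4$ are independent samples from $\omega$, the law given $\omega$ of the connected overlap
\[
W=\frac{(\tau^1-\tau^2)\cdot(\tau^3-\tau^4)}{2\sqrt N}
\]
converges weakly to $\mathcal N(0,A/\Lambda)$.
\end{theorem}

\begin{theorem}\label{lower}
Assume (A1) and (A2). For every $\epsilon>0$ and every real $K<A/\Lambda$, where $A/0=\infty$,
\[
\PP\big(\text{there is a set }B\text{ with }G(B)\ge\epsilon\text{ and }\chi(B)\le K\big)\to0 .
\]
\end{theorem}

The weight $G(\mathcal B)$ is bounded away from zero in probability. So wherever (\ref{nojump}) holds, states of macroscopic weight and bounded susceptibility exist if and only if $\Lambda>0$.

Since $\Gamma\ge0$ always, (\ref{nojump}) only excludes the equality that occurs at the threshold of a new level above $q$. The zero-field mixtures of \cite{AL} have $k$ steps of RSB, for any $k\ge1$, and satisfy both $\Lambda>0$ and (\ref{nojump}). This pair of conditions is open, because $\zeta$ and the first variation (in $C^2$) depend continuously on $(\xi,h)$. Adding small terms of all orders therefore gives examples for Theorem~\ref{main} with at least $k$ steps.

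\subsection{Overlaps and spins}

The first lemma reduces the means to a uniform field, as in \cite{ChenF}.

\begin{lemma}\label{transfer}
The event $|m(S^1)-m_*|>\epsilon$ is rare for every $\epsilon>0$. Any event of the disorder and finitely many replicas that is rare in the model with mean $hm$ is also rare in the model with mean $\psi$.
\end{lemma}

\begin{proof}
Since $m_*$ maximizes $\psi-I$ and $I$ is convex, $h$ is a subgradient of $I$ at $m_*$. Hence $P'(h)=m_*$. Free energies concentrate exponentially. By Chebyshev's inequality in a uniform field, outside a rare event the centered partition function restricted to a small neighborhood of $m$ is at most $e^{N(\epsilon-I(m))}$. At $m_*$ this exponent is attained, because differentiability of $P$ makes the magnetization in field $h$ concentrate exponentially there. Uniqueness of $m_*$ gives the first claim.

On $|m(S)-m_*|\le\epsilon$, the ratio of the two Gibbs weights is then at most $e^{L\epsilon N}$, outside a rare event. Taking $\epsilon$ small gives the second claim.
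\end{proof}

Let $\mathcal R=(R_{ab})$ be the overlap array of the Ruelle cascade with marginal $\zeta$ \cite{Pan,BS}. It is ultrametric and satisfies the Ghirlanda--Guerra identities: given the overlaps of the first $n$ replicas,
\begin{equation}\label{GG}
R_{a,n+1}\sim\frac1n\Big(\zeta+\sum_{b\le n,\ b\ne a}\delta_{R_{ab}}\Big)\qquad(a\le n).
\end{equation}
It is also infinitely branching. That is, almost surely any two replicas belong to an infinite set of replicas whose pairwise overlaps are all equal.

Given $\mathcal R$, let $X^a$ be copies of $X$ such that $X^a$ and $X^b$ coincide up to time $R_{ab}$, with independent noise on distinct branches. Let $s^a$ be conditionally independent signs with means $M^a_q=\tanh X^a_q$.

\begin{lemma}\label{local}
The overlap array converges in law to $\mathcal R$. Jointly, for each $n$, the empirical law over sites of $(S_i^1,\dots,S_i^n)$ converges to the law of $(s^1,\dots,s^n)$ given $\mathcal R$.
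\end{lemma}

\begin{proof}
This is known for generic models \cite{Pan,AJspin}, and we check that the argument covers ours. Let $H_p^0$ be the centered part of the term of order $p$. In a uniform field, differentiability in $\sigma_p$ makes deviations of $H_p^0(S^1)/N$ from a constant rare. By Lemma~\ref{transfer} the same holds here, with the same constant. Gaussian integration by parts gives (\ref{GG}) in the limit for all powers $p\ge2$, and this identifies the array \cite{Pan}.

Deleting one or two spins changes the joint law by a density whose positive and negative moments are bounded. It changes $H_p^0/N$ by $o_P(1)$. So the reduced systems have the same limiting array.

By site symmetry, the first two moments of the empirical law, tested against functions of the overlaps, are expectations involving one or two cavity spins. Their fields have mean $h+o_P(1)$ and covariance $\xi'(R)+o(1)$. Such expectations are continuous in the law of the overlap array \cite[Theorem 1.3]{Pan}. On the cascade they are given by the branching process above \cite{AJspin}. A random field only changes its starting point.
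\end{proof}

\subsection{Separation of the pure states}

We assume the hypotheses of Theorem~\ref{main} until its proof is complete. The function $\E M_u^2-u$ has derivative $-\Lambda$ at $q$. For small $\delta$ it is therefore positive on $[q-2\delta,q)$, and $q$ is an isolated atom of $\zeta$.

\begin{lemma}\label{gap}
For all small $\delta$ and all $\epsilon>0$, the following events are rare:
\[
\{R_{12}\ge q-2\delta,\ |R_{12}-q|>\epsilon\},\qquad\{R_{12}>q-\delta,\ |R_{13}-R_{23}|>\epsilon\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{transfer} we may work in the uniform field $h$. Let $F$ be a limit point of the free energy of two replicas constrained to have overlap $u_N\to u$. By concentration and compactness, the first claim follows if $F<2P(h)$ whenever $u\ge q-2\delta$ and $u\ne q$.

We use the Guerra--Talagrand bound \cite{Tal,Chen}, in the manner of \cite{Tal,BAJ}. Take the matrix path $Q(s)$ with diagonal entries $s$ and off-diagonal entries $s\wedge u$. Take the distribution function equal to $\tilde\alpha/2$ on $[0,u)$ and to $\tilde\alpha$ on $[u,1]$, and a Lagrange multiplier $\lambda$ for the constraint. At $\lambda=0$ the bound equals $2\mathcal P_h[\tilde\alpha]$. When $\tilde\alpha=\alpha$, its derivative in $\lambda$ at zero is $\E M_u^2-u$.

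For $u<q$, take $\tilde\alpha=\alpha$ and a small negative $\lambda$. For $u>q$, take $\lambda=0$ and $\tilde\alpha=\alpha+t1_{[q,u)}$ with small $t>0$; the derivative in $t$ is $-\Gamma(u)<0$. In both cases the bound is below $2P(h)$.

The cited bound assumes that $\xi$ is convex on $[-1,1]$, which may fail here. Convexity is used only for the sign of the interpolation remainder, which is the average of
\begin{equation}\label{rem}
\sum_{j,l=1}^2\Delta\big(r_{jl},Q_{jl}(s)\big),\qquad\Delta(r,s)=\xi(r)-\xi(s)-\xi'(s)(r-s).
\end{equation}
Here $r$ is the overlap matrix of two samples of the coupled system. For our choices $s\in[0,u]\cup\{q\}$, and this is preserved when we approximate by finite cascades.

Add Panchenko's perturbation for vector spins to the interpolating Hamiltonian. It leaves the free energy unchanged in the limit. On average over its parameters, it makes $r$ asymptotically symmetric and positive semidefinite \cite{PanV}. It therefore suffices to show that (\ref{rem}) is nonnegative when $r$ has diagonal entries $a,b\ge0$ and off-diagonal entries $c$, with $|c|\le(a+b)/2$.

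Term by term, $\Delta(c,s)\ge0$ for $c\ge-s$. Put $\theta(s)=s\xi'(s)-\xi(s)\ge0$. If $c<-s$, then
\[
\Delta(c,s)+\Delta(|c|,s)=\xi(c)+\xi(-c)+2\theta(s)\ge2\theta(s),
\]
while convexity on $[0,1]$ gives $2\Delta(|c|,s)\le2\Delta(\frac{a+b}2,s)\le\Delta(a,s)+\Delta(b,s)$. So for $s\le u$ the sum (\ref{rem}) is nonnegative, and it is at least $4\theta(s)$ when $c<-s$. Now let $s=q>u$. If $c\ge-u$, every term is nonnegative. If $c<-u$, comparison with $s=u$ gives the lower bound $4\theta(u)-L(q-u)$. This is positive for small $\delta$, since $\theta(q)>0$. The first claim follows.

For the second, let $\mathcal E_{12}=\{R_{12}>q-\delta,\ R_{13}-R_{23}>\epsilon\}$. Replace each of the replicas 1 and 2 by $n$ independent copies, keeping replica 3. By two applications of Jensen's inequality, all $n^2$ resulting events hold together with probability at least $\PP(\mathcal E_{12})^{n^2}$. In that case the averages $\bar S,\bar S'$ of the two groups satisfy $|\bar S-\bar S'|^2>\epsilon^2N$. By the first claim, outside a rare event they also satisfy $|\bar S-\bar S'|^2\le(4\epsilon'+2/n)N$, for any fixed $\epsilon'>0$. These bounds are incompatible for large $n$ and small $\epsilon'$, so $\mathcal E_{12}$ is rare.
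\end{proof}

Call a random probability measure $\pi$ \emph{pure} if, for all $\epsilon>0$ and $k$, with probability tending to one,
\[
\pi^{\otimes2}\big(|R(S,S')-q|+|m(S)-m_*|>\epsilon\big)\le N^{-k}.
\]
Under an integral against such a measure, $o(1)$ will denote a bounded factor that is smaller than any $\epsilon$ outside a set of measure $N^{-k}$. All our estimates are on polynomial scales, so these exceptional sets are harmless.

For a pure measure with mean $\mm$, every set of mass at least $N^{-k}$ has a barycenter $\mm'$ with $|\mm'-\mm|^2=o_P(N)$. Indeed, $|\mm|^2$, $|\mm'|^2$ and $\mm\cdot\mm'$ all equal $qN+o_P(N)$. Applying this to half-spaces gives, with bounds uniform in $y\in[-1,1]^N$,
\begin{equation}\label{lin}
(S-\mm)\cdot y/N=o(1).
\end{equation}

By (\ref{GG}), the limiting probability that $S^2,\dots,S^{n+1}$ all miss $\mathcal B$ is $\prod_{j\le n}(1-\zeta(\{q\})/j)$, which tends to zero. So $G(\mathcal B)$ is bounded below in probability, and Lemmas~\ref{transfer} and~\ref{gap} have three consequences:
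\begin{itemize}
\item the state $\omega$ is pure;
\item on $\{S^2\in\mathcal B\}$, the states of $S^1$ and $S^2$ differ by $o_P(N^{-k})$ in total variation, for every $k$;
\item the event $\Omega=\{G(|R(\cdot,S^1)-q+\delta|\le2/N)\le e^{-\sqrt N}G(\mathcal B)\}$ has probability tending to one.
\end{itemize}
Note that $\Omega$ is invariant under permutations of the sites.

Finally, suppose that $\sigma_1>0$, and let $z_*$ be the standardized sum of the random fields. Integration by parts, as in \cite{SS}, gives
\[
\beta\sigma_1\sqrt{N/2}\;\E\Var_G(m)=\E\big[z_*(G(m)-m_*)\big]\to0 .
\]
Therefore
\begin{equation}\label{mag}
\Var_\omega(m)=o_P(N^{-1/2}).
\end{equation}

\subsection{Cavity expansion}

No useful bound on $\chi$ is available yet, so we normalize by it. With $e_i$ the coordinate vectors, put
\[
\cc_i=\frac{Ce_i}{\sqrt{1+\chi}},\qquad t(y)=\frac1N\sum_iy_i\cc_i,\qquad T=\frac1N\sum_i\cc_i\cc_i^{\mathsf T}=\frac{C^2}{N(1+\chi)} .
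\]
Then $\tr T=\chi/(1+\chi)\le1$ and $|t(y)|^2=y^{\mathsf T}Ty/N$.

Write $S=(\rho,S_N)$ and $-\beta H(S)=-\beta H^-(\rho)+S_Ng(\rho)$. We keep the normalization by $N$, and pad vectors and matrices with zeros when needed. The Gaussian field $g$ is independent of $H^-$. Its mean is $h_N(m(\rho))$, and its centered part $g_0$ has covariance $K_N(R(\rho,\rho'))$. Here $h_N\to\psi'$ and $K_N\to\xi'$ with all derivatives.

Let $G^-$ be the Gibbs measure of $H^-$, and let $\PP^-$ be the law under which the $\rho^l$ are sampled from $G^-$. For $n$ replicas,
\begin{equation}\label{dens}
\frac{d\PP}{d\PP^-}=\prod_{l\le n}\frac{\cosh g(\rho^l)}{G^-(\cosh g)} .
\end{equation}
This density and its inverse have bounded moments of all orders. So $o_P$ has the same meaning under both laws. We write $\E_g$ for integration over $g$ under $\PP^-$.

Let $\pi=G^-(\cdot\mid R(\cdot,\rho^1)>q-\delta)$ and $\bar g=\pi(g)$. A superscript $-$ marks quantities computed from $\pi$. On $\Omega$, the state $\omega$ agrees up to $O(e^{-\sqrt N})$ with the measure proportional to $\pi(\rho)e^{S_Ng(\rho)}$, and we identify the two. Since $\cosh\ge1$, the measure $\pi$ is at most $\pi(\cosh g)$ times the marginal of $\omega$. It follows that $\pi$ is pure, that $|\mm^--\mm|=o_P(\sqrt N)$, and that $\pi$ inherits (\ref{mag}). It also follows that, on $\Omega$,
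\begin{equation}\label{comp}
1+\chi^-\le L\,\pi(\cosh g)^2(1+\chi).
\end{equation}

Define
\[
\vartheta=\sqrt{\frac{1+\chi^-}N},\qquad\eta=\frac{\Cov_\pi(g_0,\rho)}{\sqrt{1+\chi^-}},\qquad v=\xi'(1)-\xi'(q).
\]
For a pair $(\rho,\hat\rho)$ with law $\Pi=\pi^{\otimes2}$, put $u=\rho-\hat\rho$ and $z=g(\rho)-g(\hat\rho)=\nu+z_0$, where $\nu=\E_gz$. Primes refer to a second, independent pair. Put
\[
f=u\cdot u'/N,\qquad\gamma=\E_g[z_0z_0'] .
\]
In $L^2$ of the pairs, $\|f\|_2=2\|C^-\|_F/N\le2\vartheta$. Moreover
\begin{equation}\label{nu}
\|\nu\|_2^2\le L\|C^-\|_{\op}/N\le L\vartheta,\qquad\|\nu\|_2^2=o_P(\vartheta).
\end{equation}
The last bound follows from (\ref{mag}) if $\sigma_1>0$. Otherwise $\psi$ is linear by (A1), and $\nu=0$.

\begin{lemma}\label{cavity}
(i) We have $\mm_N=\tanh\bar g+o_P(1)$ and $\|C-C^-\|_F=o_P(N\vartheta)$. In particular, $t(y)$ for $y\in[-1,1]^N$, and $T$ in trace norm, differ from their cavity versions by $o_P(1)$.

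(ii) We have $\cc_N=D_N\big(\eta,(1+\chi)^{-1/2}\big)+o_P(1)$. All moments of $|\eta|$ and of $1_\Omega|\cc_N|$ are bounded.

(iii) The vector $\E_g[\eta g_0(\rho)]$ is bounded and equals $\xi''(\mm\cdot\rho/N)\,t(\rho)+o_P(1)$, uniformly in $\rho$.

(iv) We have $\|\gamma\|_2\le L\vartheta$ and $\|\gamma-\kappa f\|_2\le L\vartheta|t(\mm)|+o_P(\vartheta)$.
\end{lemma}

\begin{proof}
We begin with (iv). For samples $\tau^1,\dots,\tau^4$ from $\pi$, write
\[
R(\tau^j,\tau^l)=\frac{|\mm^-|^2}N+a_j+a_l+r_{jl},\qquad a_j=\frac{\mm^-\cdot(\tau^j-\mm^-)}N,\qquad r_{jl}=\frac{(\tau^j-\mm^-)\cdot(\tau^l-\mm^-)}N .
\]
Then $\|r_{jl}\|_2\le\vartheta$ for $j\ne l$, and $\|a_j\|_2^2\le\vartheta|t^-(\mm^-)|$. Extend $K_N$ to $\mathbb R$ with bounded derivatives. By purity,
\[
K_N(R(\tau^j,\tau^l))=K_N\big(|\mm^-|^2/N+a_j+a_l\big)+(\kappa+o(1))\,r_{jl}.
\]
Now $\gamma$ is the double difference of the left side over $j\in\{1,2\}$ and $l\in\{3,4\}$. The double difference of $r_{jl}$ is $f$. That of the first term on the right is at most $L|a_1-a_2||a_3-a_4|$. This proves (iv). Its first bound does not use purity.

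For (iii), we have $\sqrt{1+\chi^-}\,\E_g[\eta g_0(\rho)]=\Cov_{\tau\sim\pi}(K_N(R(\tau,\rho)),\tau)$. Linearize $K_N$ using (\ref{lin}). The claim follows from the bounds
\[
|\Cov_\pi(\phi,\tau)|\le\|C^-\|_{\op}^{1/2}\|\phi\|_2,\qquad\Var_\pi R(\cdot,\rho)\le\|C^-\|_{\op}/N,\qquad\|C^-\|_{\op}\le N\vartheta .
\]

We turn to (i) and (ii). Under $\pi$, the field $g-\bar g$ has mean $o(1)$, variance $v+o(1)$, and covariance $o(1)$ at independent points. A second moment calculation gives
\begin{equation}\label{lln}
\pi(e^{\pm g})=e^{\pm\bar g+v/2}+o_P(1),
\end{equation}
and hence the formula for $\mm_N$. Summing over the last spins of two samples gives the identity
\begin{equation}\label{sinh}
\Cov_\omega(S_N,\rho)=\frac{\Pi[u\sinh z]}{2\,\pi(\cosh g)^2}.
\end{equation}
For two pairs,
\begin{equation}\label{two}
\E_g[\sinh z\sinh z']=e^{(\E_gz_0^2+\E_gz_0'^2)/2}\big(\sinh\gamma\cosh\nu\cosh\nu'+\cosh\gamma\sinh\nu\sinh\nu'\big).
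\end{equation}
Also $\E_g[z_0'\sinh z]=\gamma\,e^{\E_gz_0^2/2}\cosh\nu$ and $\E_gz_0^2=2v+o(1)$. With (\ref{nu}) and (iv), this yields
\[
\E_g\big|\Pi[u(\sinh z-e^vz_0)]\big|^2=N\,\Pi^{\otimes2}\big[f\big(o(1)\gamma+O(|\nu\nu'|)\big)\big]=o_P(N\vartheta^2).
\]
By (\ref{lln}) and (\ref{sinh}), we obtain $\Cov_\omega(S_N,\rho)=\sqrt{1+\chi^-}\,(D_N\eta+o_P(1))$. Also $C_{NN}=D_N$.

The upper block $C'$ of $C$ satisfies
\[
\|C'-C^-\|_F^2\le N^2\,\Pi^{\otimes2}[f^2VV'],\qquad V=\cosh g(\rho)\cosh g(\hat\rho)-\pi(\cosh g)^2 .
\]
Here $\E_gVV'$ is an average of a continuous function of overlaps and magnetizations, which vanishes when they equal $q$ and $m_*$. So it is $o(1)$. This proves (i) and the expansion in (ii).

It remains to bound the moments. Gaussian hypercontractivity bounds the $L^k$ norm of $\Pi[u\sinh z]$ by the $L^2$ norm computed from (\ref{two}) with $\gamma$ replaced by $(k-1)\gamma$. That norm is at most $L_k\sqrt N\vartheta$, by the deterministic bounds in (\ref{nu}) and (iv). The same holds for $\Pi[uz_0]$. Now use (\ref{dens}), (\ref{comp}) and (\ref{sinh}).
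\end{proof}

\subsection{Fluctuations in the direction of other states}

The next lemma is the central step. Write $t_l=t(S^l)$.

\begin{lemma}\label{soft}
In probability, $t(\mm)\to0$, and $t_l\to0$ for every $l\ge1$.
\end{lemma}

\begin{proof}
By purity, $\omega(|t(S)-t(\mm)|^2)=\tr(TC)/N\le\|C\|_F/N=o_P(1)$. On $\{S^2\in\mathcal B\}$ we may exchange $S^1$ and $S^2$, since their states agree. As $G(\mathcal B)$ is bounded below in probability, we conclude that
\begin{equation}\label{t1}
t_1=t(\mm)+o_P(1),\qquad t_l=t_1+o_P(1)\ \text{ on }\{S^l\in\mathcal B\}.
\end{equation}
Pass to a subsequence along which the overlaps and the inner products $t_l\cdot t_{l'}$ converge jointly in law. We keep the same symbols for the limits. When $R_{11}$ appears as the argument of a function, it is to be read as $q$.

\emph{Step 1: the identities (\ref{GG}) survive conditioning on the inner products.} Let $F$ be a smooth function of the overlaps and inner products of the first $n$ replicas. Integrate $\E[F\,H_p^0(S^a)]/N$ by parts. Compared with the usual derivation of (\ref{GG}), there is one new term. It is the derivative of $F$ when $-\beta H$ is perturbed by $\phi=k_p(R(\cdot,S^a))$, with the replicas held fixed.

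The set $\mathcal B$ is then fixed as well. With tildes for centering under $\omega$,
\[
\dot C=\omega(\tilde S\tilde S^{\mathsf T}\tilde\phi),\qquad\|\dot C\|_F^2=\omega^{\otimes2}\big[(\tilde S\cdot\tilde S')^2\,\tilde\phi(S)\tilde\phi(S')\big].
\]
By (\ref{lin}), $\tilde\phi=o(1)$. So $\|\dot C\|_F^2/(N(1+\chi))$ is bounded and tends to zero in probability, and the new term vanishes. Thus (\ref{GG}) holds given both the overlaps and the inner products of the first $n$ replicas.

By ultrametricity, the events $\{R_{a,n+1}\ge s\}$ are nested or disjoint. So (\ref{GG}) determines the conditional law of the whole column $(R_{a,n+1})_{a\le n}$. By induction, the inner products of the first $n$ replicas are independent of $\mathcal R$ given the overlaps of those replicas. Replicas $2,3,\dots$ are exchangeable. Hence, for distinct $a,b\ge2$, the expectation $\E[t_a\cdot t_b\mid\mathcal R]$ is a fixed function of $(R_{1a},R_{1b},R_{ab})$, and $\E[|t_a|^2\mid\mathcal R]$ is a fixed function of $R_{1a}$.

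\emph{Step 2: $t_2=t_3$ on $\{R_{12}=R_{13}\}$.} On this event, infinite branching and ultrametricity provide infinitely many replicas with pairwise overlap $R_{23}$, each having overlap $R_{12}$ with replica 1. Group them into disjoint pairs $(a_j,b_j)$, using only $\mathcal R$. In the limit, the vectors $(S^{a_j}-S^{b_j})/\sqrt N$ are orthogonal, with squared norm at most 2. Since $\tr T\le1$, Bessel's inequality gives
\[
\sum_j|t_{a_j}-t_{b_j}|^2\le2 .
\]
By Step 1, every term has the same expectation given $\mathcal R$ as $|t_2-t_3|^2$. This expectation must therefore vanish.

If $R_{1a}\ne R_{1b}$, then $R_{ab}$ is their minimum. Combining this with Steps 1 and 2 and with (\ref{t1}), we find a bounded, symmetric, nonrandom kernel $\Sigma$ such that
\begin{equation}\label{Sigma}
\xi''(R_{1a})\,\xi''(R_{1b})\,\E[t_a\cdot t_b\mid\mathcal R]=\Sigma(R_{1a},R_{1b})\qquad(a,b\ge1).
\end{equation}

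\emph{Step 3: a linear equation for $\Sigma$.} Let $\phi=\phi(R_{12})$ be continuous. Site symmetry, Lemma~\ref{cavity} and (\ref{dens}) give
\[
\E[\phi|t_2|^2]=\E[1_\Omega\,\phi\,S_N^2\,\cc_N\cdot t_2]+o(1)
=\E^-\Big[\phi\,(\eta\cdot t_2^-)\sech^2\bar g\;\frac{\cosh g(\rho^1)\sinh g(\rho^2)}{G^-(\cosh g)^2}\Big]+o(1).
\]
Here $S_N^l$ is the last spin of replica $l$. Given the cavity system and its replicas, $\eta\cdot t_2^-$ is a centered Gaussian, and we integrate it by parts. Put $\lambda_l=\xi''(R_{1l})\,t_l\cdot t_2$. By Lemma~\ref{cavity}(iii), its covariance with $g(\rho^l)$ is $\lambda_l+o_P(1)$. By (\ref{t1}), its covariance with $\bar g$ is $\lambda_1+o_P(1)$. Hence
\[
\E[\phi|t_2|^2]=\E\Big[\phi\,D_N\big(\lambda_2+(S_N^1-2\mm_N)S_N^2\,\lambda_1-2S_N^2S_N^3\,\lambda_3\big)\Big]+o(1).
\]

By site symmetry, each factor at site $N$ may be replaced by its average over sites. Lemma~\ref{local} evaluates these averages, since $\mm$ is approximated by the mean of many further replicas that fall in $\mathcal B$. Identify $X$ with $X^1$, and put
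\[
\mathcal Q(s,s')=\E[DM_sM_{s'}],\qquad\mathcal Q_{23}=\E[D\,s^2s^3\mid\mathcal R].
\]
As $\phi$ is arbitrary, (\ref{Sigma}) gives, for $\zeta$-almost every $s$,
\begin{equation}\label{pre}
\frac{\Sigma(s,s)}{\xi''(s)}=\E[D]\,\Sigma(s,s)-\mathcal Q(s,q)\Sigma(s,q)-2\,\E\big[\mathcal Q_{23}\Sigma(s,R_{13})\mid R_{12}=s\big].
\end{equation}

Let $R_{12}=s$ and $R_{23}=r$. The martingale property on each branch gives
\[
\mathcal Q_{23}=\mathcal Q(s,R_{13})+1_{\{r>s\}}\,\E\big[D\,\E_s[M_r^2-M_s^2]\big].
\]
If $r>s$, then $R_{13}=s$. By (\ref{GG}), each of $R_{13}$ and $R_{23}$ has conditional law $(\zeta+\delta_s)/2$. Substitute these facts in (\ref{pre}) and use the second form of (\ref{ito}). With $\tilde\zeta=\zeta+\delta_q$, the result is
\begin{equation}\label{key}
\Big(\frac1{\xi''(s)}-\E[DY_s]\Big)\Sigma(s,s)+\int\mathcal Q(s,s')\Sigma(s,s')\,\tilde\zeta(ds')=0 .
\end{equation}

\emph{Step 4: positivity.} At $s=q$ the bracket in (\ref{key}) equals $\Lambda/\kappa>0$. Let $s<q$ lie in the support of $\zeta$. Then $\alpha>0$ on $(s,q]$, so the first form of (\ref{ito}) gives $\E_sD<Y_s$. By (\ref{opt}),
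\[
\E[DY_s]<\E Y_s^2\le1/\xi''(s).
\]
The bracket is thus strictly positive, even if the level $s$ is marginal.

By (\ref{GG}), the law of $(R_{12},\dots,R_{1,n+1})$ dominates a positive multiple of $\zeta^{\otimes n}$. So (\ref{Sigma}) shows that $(\Sigma(s_a,s_b))_{a,b\le n}$ is positive semidefinite for $\zeta^{\otimes n}$-almost every $(s_a)$. The kernel $\mathcal Q$ is positive semidefinite because $D\ge0$. The measures $\tilde\zeta$ and $\zeta$ are equivalent, since $q$ is an atom. Apply the Schur product theorem to $n$ samples from $\tilde\zeta/2$, and let $n\to\infty$. This gives $\iint\mathcal Q\,\Sigma\,d\tilde\zeta\,d\tilde\zeta\ge0$.

Integrating (\ref{key}) against $\tilde\zeta$ now forces $\Sigma(s,s)=0$ almost everywhere, including at $s=q$. The subsequence was arbitrary, so the lemma follows from (\ref{Sigma}) and (\ref{t1}).
\end{proof}

\subsection{Susceptibility and Gaussian fluctuations}

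\begin{proof}[Proof of Theorem~\ref{main}(a)]
Lemmas~\ref{cavity}(iv) and~\ref{soft} give
\begin{equation}\label{gf}
\|\gamma-\kappa f\|_2=o_P(\vartheta).
\end{equation}
For any matrix $O$ of bounded norm, $\|u^{\mathsf T}Ou'\|_2\le LN\vartheta$. So if $O$ does not depend on $g$,
\begin{equation}\label{cov}
\E_g[\eta^{\mathsf T}O\eta]=\frac{\Pi^{\otimes2}[\gamma\,u^{\mathsf T}Ou']}{4(1+\chi^-)}=\kappa\tr(OT^-)+o_P(1).
\end{equation}

Put $\Xi=\sech^4\bar g\,\cosh g(\rho^1)/G^-(\cosh g)$. Two integrations by parts express the covariance of $\eta^{\mathsf T}O\eta$ and $\Xi$ as a finite sum of terms. Each term contains two vectors $\E_g[\eta g_0(\rho)]$, with $\rho$ equal to $\rho^1$ or integrated against $\pi$ or $G^-$. The other factors have bounded moments. By Lemmas~\ref{cavity}(iii) and~\ref{soft}, this covariance tends to zero in mean.

Let $\phi$ be continuous on $[0,\infty]$. By site symmetry, $\E[1_\Omega\phi(\chi)\tr T]=\E[1_\Omega\phi(\chi)|\cc_N|^2]$. Lemma~\ref{cavity}(ii) and the preceding estimates give
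\[
\E\Big[\phi(\chi)\frac\chi{1+\chi}\Big]=\E\Big[\phi(\chi)D_N^2\,\frac{1+\kappa\chi}{1+\chi}\Big]+o(1)=A\,\E\Big[\phi(\chi)\frac{1+\kappa\chi}{1+\chi}\Big]+o(1).
\]
The last step uses site symmetry and $N^{-1}\sum_iD_i^2\to A$. Choosing $\phi(\chi)=(\Lambda\chi-A)/(1+\chi)$ yields $\E\phi(\chi)^2\to0$. Since $\Lambda>0$, we get $\chi\to A/\Lambda$.

Apply the same argument to $\tr T^2=N^{-1}\sum_i\cc_i^{\mathsf T}T\cc_i$, with $O=T^-$. The last coordinate of $\cc_N$ now contributes nothing, so
\[
\E\tr T^2=\kappa A\,\E\tr T^2+o(1).
\]
Hence $\tr T^2\to0$ and $\|C\|_{\op}=o_P(\sqrt N)$.

By (\ref{cov}), the covariance matrix of $\eta$ has bounded trace and vanishing operator norm. Therefore $|\eta|^2=\kappa\chi/(1+\chi)+o_P(1)$. Lemma~\ref{cavity}(ii) gives
\[
|Ce_N|^2=D_N^2(1+\kappa\chi)+o_P(1)=D_N^2/\Lambda+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
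We derive Stein's equation. Fix $a\in\mathbb R$, let $\varphi(w)=\sin(aw)$, and write $\langle\cdot\rangle$ for $\omega^{\otimes4}$. Then
\[
\langle W\varphi(W)\rangle=\frac1N\sum_iZ_i,\qquad Z_i=\frac{\sqrt N}2\big\langle(\tau_i^1-\tau_i^2)(\tau_i^3-\tau_i^4)\varphi(W)\big\rangle .
\]
Expand $\varphi$ around $W^-=\sqrt Nf/2$ and sum over the last spins. On $\Omega$,
\begin{equation}\label{Z}
Z_N=\frac{\Pi^{\otimes2}[\cosh z\cosh z'\,\varphi'(W^-)]+U/2}{\pi(\cosh g)^4}+O(N^{-1/2}),\qquad
U=\sqrt N\,\Pi^{\otimes2}[\sinh z\sinh z'\,\varphi(W^-)].
\end{equation}
As in (\ref{lln}), the first term in the numerator is $e^{2v}\Pi^{\otimes2}[\varphi'(W^-)]+o_P(1)$. By part (a), $\sqrt N\vartheta$ is bounded in probability. So (\ref{nu}), (\ref{two}) and (\ref{gf}) give
\[
\E_gU=2\kappa e^{2v}\,\Pi^{\otimes2}[W^-\varphi(W^-)]+o_P(1).
\]

To compute $\E_gU^2$, take four independent pairs. With an average over signs $\varepsilon_j=\pm1$,
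\[
\E_g\prod_{j=1}^4\sinh z_j=e^{\sum_j\Var_g(z_j)/2}\operatorname{Av}_\varepsilon\Big[\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\prod_je^{\varepsilon_j\nu_j}\prod_{j<l}e^{\varepsilon_j\varepsilon_l\gamma_{jl}}\Big].
\]
Expand each factor as $\cosh\pm\sinh$. The result is
\[
e^{4v}(\gamma_{12}\gamma_{34}+\gamma_{13}\gamma_{24}+\gamma_{14}\gamma_{23}),
\]
plus terms bounded by $o(1)\sum\gamma_{jl}^2$, by $L|\nu_1\nu_2\nu_3\nu_4|$, or by a permutation of $L|\gamma_{12}\nu_3\nu_4|$. Their integrals are $o_P(1/N)$.

The first matching contributes $(\E_gU)^2+o_P(1)$ to $\E_gU^2$. Each of the other two contributes at most $LN\|\gamma\|_{\op}^2$, where $\gamma$ is viewed as an operator on $L^2(\Pi)$. We have $\|f\|_{\op}=2\|C^-\|_{\op}/N$, so this is $o_P(1)$ by (\ref{gf}) and part (a). Hence $U=\E_gU+o_P(1)$.

The second moment argument for (\ref{lln}) also shows that bounded Lipschitz functions of $W^-$ under $\Pi^{\otimes2}$, and of $W$ under $\omega^{\otimes4}$, have the same averages up to $o_P(1)$. The variances $\chi^-$ and $\chi$ are bounded in probability, so this extends to $w\varphi(w)$. Thus
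\[
Z_N=D_N^2\big(\langle\varphi'(W)\rangle+\kappa\langle W\varphi(W)\rangle\big)+o_P(1).
\]

The expansion above gives $\E_gU^2\le L(1+\chi^-)$ deterministically. By (\ref{dens}) and (\ref{comp}), $Z_N$ is therefore uniformly integrable on the site-symmetric event $\Omega\cap\{\chi\le2A/\Lambda\}$. Averaging over sites gives
\[
\Lambda\langle W\sin(aW)\rangle=Aa\langle\cos(aW)\rangle+o_P(1).
\]
On that event the error is bounded, locally uniformly in $a$. Integrating this differential equation gives $\langle\cos aW\rangle\to e^{-Aa^2/(2\Lambda)}$. Since $W$ is symmetric, the claim follows.
\end{proof}

\subsection{Necessity of strict stability}

\begin{proof}[Proof of Theorem~\ref{lower}]
We construct almost orthogonal matrices on which every $C_B$ with bounded susceptibility has a known projection.

\emph{Step 1: test matrices.} Realize the centered part of $-\beta H$ as the sum of the terms with distinct indices in
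\[
\bar H(y)=\sum_p\frac{\beta\sigma_p}{\sqrt2\,N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\,y_{i_1}\cdots y_{i_p},
\]
where the coefficients are independent standard Gaussians. Fix $n$, and put
\[
u=\frac{S^1-S^2}{\sqrt2},\qquad y=\frac1n\sum_{l=3}^{n+2}S^l,\qquad\mathsf D=\operatorname{diag}(1-y_i^2),\qquad\kappa_y=\xi''(|y|^2/N).
\]
Let $\mathsf J$ be $\nabla^2\bar H(y)$ compressed to $y^\perp$. For fixed $y$, it is a GOE matrix on $y^\perp$ with off-diagonal variance $\kappa_y/N$. Before compression, its covariance with $-\beta H(S)$ is
\begin{equation}\label{JH}
\xi''(y\cdot S/N)\,SS^{\mathsf T}/N+o(1),
\end{equation}
uniformly in operator norm. Write $\overline{\tr}=N^{-1}\tr$, and define
\[
P_{-1}=0,\qquad P_0=\mathsf D,\qquad P_{k+1}=\mathsf D\mathsf JP_k-\kappa_y\overline{\tr}(\mathsf D)\,\mathsf DP_{k-1}.
\]
The generating series is $\sum_kw^kP_k=(1-w\mathsf D\mathsf J+w^2\kappa_y\overline{\tr}(\mathsf D)\mathsf D)^{-1}\mathsf D$. It shows that $P_k$ is symmetric and that $dP_k=\sum_{a+b=k-1}P_a\,d\mathsf J\,P_b$.

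Uniformly over all possible values of $y$,
\begin{equation}\label{orth}
\overline{\tr}P_k=o_P(1)\quad(k\ge1),\qquad\overline{\tr}(P_kP_l)=\delta_{kl}\,\kappa_y^k\,(\overline{\tr}\,\mathsf D^2)^{k+1}+o_P(1).
\end{equation}
To see this, recall that for fixed $y$ the matrices $\mathsf J$ and $\mathsf D$ are asymptotically free \cite{AGZ}. In the Fock representation of the limit \cite{Sh}, we have $\mathsf J=\ell+\ell^*$, with $\ell^*a\ell=\kappa_y\overline{\tr}(a)$ for polynomials $a$ in $\mathsf D$. The recursion is solved by $P_k=\sum_{j=0}^k(\mathsf D\ell)^j\mathsf D(\ell^*\mathsf D)^{k-j}$. Only the term $j=k$ survives on the vacuum, which gives the limits in (\ref{orth}).

For uniformity, note that there are at most $(n+1)^N$ values of $y$. For large $r$, the norm of a GOE matrix exceeds $r$ with probability at most $e^{-cNr^2}$. Normalized traces of polynomials, truncated at bounded norm, concentrate at speed $N^2$ \cite{AGZ}. A union bound proves (\ref{orth}), and shows that $\max_y\|\mathsf J\|_{\op}$ has bounded moments.

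\emph{Step 2: projections.} Let $\delta_N\to0$, and let $\mathcal I$ be the event that all overlaps among the first $n+2$ replicas are within $\delta_N$ of $q$. Put $A_n=(1-1/n)A$. By Lemma~\ref{local}, on $\mathcal I$ and up to $o_P(1)$,
\begin{equation}\label{proj}
\frac{u^{\mathsf T}\mathsf DS^1}N=\frac{A_n}{\sqrt2},\qquad\frac{u^{\mathsf T}\mathsf DS^2}N=-\frac{A_n}{\sqrt2},\qquad\frac{u^{\mathsf T}\mathsf DS^l}N=0\quad(3\le l\le n+3).
\end{equation}
In particular $\mathsf Du$, like $u$, is asymptotically orthogonal to $y$. The compression to $y^\perp$ therefore has no effect below.

Put $b_k=u^{\mathsf T}P_ku/N$ and $F=b_{k+1}-\kappa A_nb_k$. Integrate the displayed $\mathsf J$ by parts in
\[
\E\big[1_{\mathcal I}\,F\,u^{\mathsf T}\mathsf D\mathsf JP_ku/N\big].
\]
There are three contributions.
\begin{itemize}
\item Differentiating $F$ gives $O(1/N)$.
\item Differentiating $P_k$ gives the factor $\kappa_y\sum_{a+b=k-1}\overline{\tr}(P_a)\,u^{\mathsf T}\mathsf DP_bu/N+o_P(1)$. By (\ref{orth}), this cancels the second term in the recursion for $P_{k+1}$.
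\item By (\ref{JH}), differentiating the Gibbs weights gives the factors $\xi''(y\cdot S^l/N)(u^{\mathsf T}\mathsf DS^l)(S^l\cdot P_ku)/N^2$. The coefficient is 1 for $l\le n+2$ and $-(n+2)$ for $l=n+3$. By (\ref{proj}), their sum is $\kappa A_nb_k+o_P(1)$.
\end{itemize}
Hence $\E[1_{\mathcal I}F^2]\to0$. Since $b_0=A_n+o_P(1)$ on $\mathcal I$, induction gives
\begin{equation}\label{bk}
b_k=\kappa^kA_n^{k+1}+o_P(1)\quad\text{on }\mathcal I .
\end{equation}

\emph{Step 3: conclusion.} Suppose that, along a subsequence, a set $B$ as in the theorem exists with probability bounded below. Work on that event. Since $\chi(B)\le K$, the overlap of two samples from $B$ has variance $O(N^{-1/2})$ around its mean $q_B$.

We claim that $q_B\to q$. Lemma~\ref{local} gives $q_B\le q+o_P(1)$. Suppose that $q_B\le q-2c$ with probability bounded below, for some $c>0$. Among $r$ replicas, about $\epsilon r$ or more would then have pairwise overlaps below $q-c$. In $\mathcal R$ they would lie in distinct classes of the relation $R_{ab}>q-c$. But by (\ref{GG}) the expected number of classes is
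\[
\sum_{j\le r}\prod_{i<j}\Big(1-\frac{\zeta((q-c,q])}i\Big)=o(r).
\]
This proves the claim.

Now sample all $n+2$ replicas from $G(\cdot\mid B)$, which increases probabilities by a factor of at most $\epsilon^{-n-2}$. If $\delta_N\to0$ slowly enough, $\mathcal I$ holds with probability tending to one. Averaging (\ref{bk}) over $S^1$ and $S^2$ gives
\[
\overline{\tr}(C_BP_k)=\kappa^kA_n^{k+1}+o_P(1).
\]
By Lemma~\ref{local}, $\kappa_y\to\kappa$ and $\overline{\tr}\,\mathsf D^2\to A$ when $N\to\infty$ and then $n\to\infty$. Bessel's inequality and (\ref{orth}) give, for every $r$,
\[
K\ge\sum_{k=0}^r\kappa^kA^{k+1}.
\]
The right side increases to $A/\Lambda$, which contradicts the choice of $K$.
\end{proof}

\section{Conclusion}

Under (A1), (A2) and (\ref{nojump}), strict stability of replicas in the same group is necessary and sufficient for the pure states to have a finite spin glass susceptibility. The susceptibility then equals $A/\Lambda$, and the connected overlap is Gaussian. No condition between different groups is needed, because the coefficient in Eq.~(\ref{key}) is strictly positive at every lower level.

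The means $\mu_p$ enter these limits only through the effective field $\psi'(m_*)$. The term $p=1$ is absent from $\xi''$, as observed in \cite{Talebi}. It still affects stability, since it changes $q$ and $A$.

The proof does not cover nongeneric models such as the pure $p$-spin model, or the stable side at points where (\ref{nojump}) fails. It also leaves open when the bound $\|C\|_{\op}=o_P(\sqrt N)$ can be improved to a constant.

\end{document}
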